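# Adaptive ISTA with the Median Absolute Deviation Is Universal, and Averaging Its Threshold Makes It Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Iterative Soft-Thresholding Algorithm (ISTA) with the median absolute deviation (MAD) selects a LASSO solution without a prescribed regularization parameter. We ask which dynamics its median feedback can generate. For every threshold multiplier and step size, we show that every continuous piecewise affine self-map of a cube is simulated exactly, with a design matrix arbitrarily close to the identity. Convergence from zero, global convergence, and asymptotic stability of the fixed point are all undecidable. We also find the exact distance from orthogonality below which convergence is guaranteed. Finally, we prove that replacing the MAD by its running mean gives convergence to a fixed point of the original algorithm, for every design matrix, observation, and initialization.

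## I. Introduction

A sparse signal $x^\natural$ is commonly estimated from $y=Ax^\natural+w$, where $A\in\mathbb R^{M\times N}$ and $w$ is noise, by the LASSO [2]

$$\min_x\ \tfrac12\|y-Ax\|^2+\lambda\|x\|_1. \tag{1}$$

Let $\operatorname{soft}(z,\theta)=\operatorname{sign}(z)(|z|-\theta)_+$ entrywise. For a step size $0<\mu<2/\|A\|^2$, put

$$z(x)=x+\mu A^T(y-Ax),\qquad \Phi_\theta(x)=\operatorname{soft}(z(x),\theta). \tag{2}$$

ISTA [3] iterates $\Phi_{\mu\lambda}$ and always converges, but $\lambda$ must be supplied. Adaptive ISTA with the MAD estimates the threshold at each step instead:

$$x^{k+1}=\Phi(x^k):=T(z(x^k)),\qquad T(z)=\operatorname{soft}(z,\gamma\operatorname{med}|z|),\quad \gamma>1. \tag{3}$$

Other adaptive strategies have guarantees under additional structure. The $K$-sparse strategy converges under incoherence and sparsity assumptions [4], [5]. Approximate message passing is understood for large Gaussian designs [6], and locally in finite dimension [7]. The scaled LASSO updates its noise estimate by minimizing a jointly convex objective [8].

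Feng and Selesnick [1] analyzed (3) for arbitrary deterministic $A$. They identified its fixed points as LASSO solutions, derived a necessary condition for stability, and proved linear convergence near a stable fixed point. They also found an unstable example numerically. Their open problems include a necessary and sufficient stability condition and a global convergence guarantee. Table I places our results next to theirs.

| Threshold | Design | Result |
|---|---|---|
| MAD [1] | arbitrary | local convergence near stable fixed points |
| MAD (Section III) | within any $\epsilon>0$ of $I$ | universal dynamics, undecidable convergence and stability |
| MAD (Section IV-A) | within about $\sqrt{2/N}/\gamma$ of orthogonality | global linear convergence, sharp constant |
| Running mean of the MAD (Section IV-B) | arbitrary | global convergence |

*Table I. Convergence theory for MAD thresholds with deterministic designs.*

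Iteration (3) differs from a convergent descent method by a single scalar feedback. We ask how much that feedback can do, and make the following contributions.

1. We realize every bounded recurrence defined by an order statistic of affine functions inside (3), with $\|A-I\|\le\epsilon$. The recurrence governs the algorithm from every initialization (Theorem 1).
2. We deduce that (3) simulates every continuous piecewise affine self-map of a cube (Theorem 2). No computable criterion characterizes its stability or its global convergence (Theorem 3).
3. We determine the sharp near-orthogonality condition for convergence (Proposition 2).
4. We prove that averaging the threshold restores global convergence with no assumption on $A$ or $y$ (Theorem 4).

General piecewise affine systems are known to simulate Turing machines [9], [10]. Their global stability was shown undecidable in [12], using Hooper's theorem [11]. Related results cover neural network feedback [13], model predictive control [14], and, through a clocked simulation, ReLU Hawkes processes [15]. We use the same encoding of machines and the same source of undecidability. The closest idea to Theorem 1 is that of Maass, Joshi and Sontag [16], who make a fading-memory circuit universal by adding a freely chosen feedback. In (3) the feedback is prescribed, and the linear part is symmetric and almost scalar, so these results do not apply directly.

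Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\operatorname{med}$ is the $\lceil N/2\rceil$-th smallest entry. All our examples have odd $N$. A *run* is a sequence of iterates. A fixed point is *asymptotically stable* if it is Lyapunov stable and attracts a neighborhood.

## II. Realization of Rank Recurrences

Coordinates above the threshold act as linear filters of the past thresholds. Coordinates below it can read these filters, and the median feeds one reading back. This section makes that mechanism exact.

### A. Rank Functions

**Definition 1.** A function $F:\mathbb R^n\to\mathbb R$ is a *rank function* if there are affine functions $\ell_1,\dots,\ell_m$, with repetitions allowed, and an index $i$ such that $F(\omega)$ is the $i$-th smallest of the $\ell_j(\omega)$. Its *shift map* is
$$\hat F(\omega)=(F(\omega),\omega_1,\dots,\omega_{n-1}).$$

Orbits of $\hat F$ consist of the windows $\omega^k=(\xi_{k-1},\dots,\xi_{k-n})$ of solutions of $\xi_k=F(\omega^k)$. Such recurrences are called rank-type equations [17].

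**Lemma 1.** *If $F$ is a rank function and $\ell$ is affine, then $\min(F,\ell)$ and $\max(F,\ell)$ are rank functions.*

*Proof.* Append $i$ copies of $\ell$ to the list. The $i$-th smallest entry becomes $\min(F,\ell)$. For the maximum, apply this to $-F$ and $-\ell$. ∎

### B. An Exact Delay Line

A recurrence needs a delay line, but a nonzero symmetric matrix cannot be nilpotent. The next lemma supplies a substitute built from first-order filters. Its last condition will prevent the feedback from saturating.

**Lemma 2.** *Let $0<\bar\rho<1$, $n\ge1$ and $\eta>0$. There is $q$ such that any distinct nonzero $\rho_1,\dots,\rho_q\in[-\bar\rho,\bar\rho]$ admit real $c_1,\dots,c_q$ for which $h_j=\sum_a c_a\rho_a^j$ satisfies*

$$h_0=1,\qquad h_{-j}=0\quad(1\le j<n),\qquad \sum_{j\ge1}|h_j|\le\eta. \tag{4}$$

*The $c_a$ are rational if the $\rho_a$ are.*

*Proof.* Let $\beta_a(t)=\rho_a(\rho_a-t)/(1-\rho_at)$. Then $\beta_a(\infty)=1$, and $|\beta_a|\le\bar\rho$ on the closed unit disc. By compactness there are $\tau\in(1,1/\bar\rho)$ and $\vartheta<1$, depending only on $\bar\rho$, such that $|\beta_a(t)|\le\vartheta$ for $|t|\le\tau$.

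Take $q=nr$, split the indices into sets $I_1,\dots,I_n$ of size $r$, and put
$$\tilde h(t)=\prod_{i=1}^n\Big(1-\prod_{a\in I_i}\beta_a(t)\Big),\qquad h=\tilde h/\tilde h(0).$$
The function $h$ has at most simple poles at the points $1/\rho_a$, and it is $O(t^{-n})$ at infinity. Hence $h(t)=\sum_a c_a/(1-\rho_at)$ for some $c_a$, which are rational if the $\rho_a$ are.

Its expansions at zero and at infinity are $\sum_{j\ge0}h_jt^j$ and $-\sum_{j\ge1}h_{-j}t^{-j}$. This gives the two equalities in (4). Finally, $|h-1|=O(n\vartheta^r)$ on $|t|\le\tau$, uniformly in the $\rho_a$. Cauchy's estimates give the inequality for large $r$. ∎

### C. The Realization Theorem

Write $Q=[0,1]^n$.

**Theorem 1.** *Let $\gamma>1$, $0<\mu<2$ and $\epsilon>0$, and let $F$ be a rank function with $F(Q)\subset[0,1]$. There are a square matrix $A$ with $\|A-I\|\le\epsilon$ and $\mu<2/\|A\|^2$, and affine maps $Y$ and $\Omega$, with the following properties. For $\zeta\in Q$, run (3) with $y=Y(\zeta)$, and define the readout $\omega^k=\Omega(y-Ax^k)$.*

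*(a) If $x^0=0$, then $\omega^{n+k}=\hat F^k(\zeta)$ for all $k\ge0$.*

*(b) For every $x^0$, the readout is eventually an orbit of $\hat F$ in $Q$. Every orbit in $Q$ is the readout of some run. A run converges if and only if its readout does.*

*(c) The readout maps the fixed points of $\Phi$ bijectively onto those of $\hat F$ in $Q$. A fixed point is asymptotically stable if and only if its image is asymptotically stable in $Q$.*

*For fixed rational $\gamma,\mu,\epsilon$, rational $A,Y,\Omega$ can be computed from a rational $F$.*

*Proof.* **Step 1: Constants.** Put
$$\bar\rho=\frac{1+|1-\mu|}{2},\qquad S=\frac1{1-\bar\rho},\qquad U=10S^2,\qquad \eta=\frac1{2U+4}.$$
Decrease $\epsilon$ so that $\|A-I\|\le\epsilon$ implies $\|I-\mu A^TA\|\le\bar\rho$. Take $q$ from Lemma 2. Choose distinct positive rationals $\alpha_1,\dots,\alpha_q$ within $\epsilon/2$ of $1$, with $\rho_a=1-\mu\alpha_a^2\ne0$. Let $c_a$ be the corresponding coefficients.

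By Lemma 1,

$$G(\omega)=\min\big(1,\max\big(0,\ \omega_n-U,\ \min(2-\omega_n,F(\omega))\big)\big) \tag{5}$$

is a rank function, say the $i_0$-th smallest of $\ell_1,\dots,\ell_m$. It takes values in $[0,1]$, equals $F$ on $Q$, and equals $\omega_n-U$ when $\omega_n\in[U,U+1]$. Thus $\hat G^n$ maps $\mathbb R^n$ into $Q$, and it maps $U\mathbf 1+\zeta$ to $\zeta$.

We use three kinds of coordinates:

- $q$ groups of $R$ *registers*, with $R$ chosen below;
- $m$ *sensors*;
- $N_-=qR+2m+1-2i_0$ *lower clamps* and $m$ *upper clamps*.

Then $N$ is odd and $(N+1)/2=N_-+i_0$. In particular, the clamps form a majority.

For a vector $v$ on the registers, let $\bar v_a$ be its mean over group $a$. Let $\rho$ be the diagonal matrix that multiplies group $a$ by $\rho_a$. Define $L_iv=\sum_ac_a\rho_a^{1-i}\bar v_a$ for $0\le i\le n$, and $L=(L_1,\dots,L_n)$. By (4),

$$L(\rho v+u\mathbf 1)=(u+L_0v,\ L_1v,\dots,L_{n-1}v). \tag{6}$$

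Also, $L_0(\rho^j\mathbf 1)=h_{j+1}$. Hence, if all inputs $u_i$ with $i<k$ have modulus at most $b$, then

$$v^k=\sum_{j\ge0}u_{k-1-j}\rho^j\mathbf 1\quad\text{satisfies}\quad \|v^k\|_\infty\le bS,\quad |L_0v^k|\le b\eta. \tag{7}$$

These vectors obey $v^{k+1}=\rho v^k+u_k\mathbf 1$.

Choose an integer $B\ge4S+3$ that bounds all $|\ell_j(Lv)-L_0v|$ on $\|v\|_\infty\le(U+2)S$. Then choose an integer $\Lambda$ with $\gamma(\Lambda-B)>\Lambda+B$.

**Step 2: The instance.** Write $\ell_j(Lv)-L_0v=\ell_j(0)+\sum_ab_{ja}\bar v_a$. The $b_{ja}$ do not depend on $R$. The column of $A$ is $\alpha_ae_i$ for a register $i$ in group $a$, and $e_i$ for a clamp $i$. For sensor $j$ it is

$$A_j=e_j+\sum_a\frac{b_{ja}}{\gamma\mu\alpha_aR}\sum_{i\in\text{group }a}e_i. \tag{8}$$

Then $\|A-I\|\le\epsilon/2+O(R^{-1/2})$, and we fix $R$ so that this is at most $\epsilon$.

Define $w$ by letting $\mu A^Tw$ equal $\gamma\Lambda$ on the registers, $\Lambda+\ell_j(0)$ on sensor $j$, $\Lambda-2$ on the lower clamps, and $\Lambda+2$ on the upper clamps.

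To define the signal, use (7) with $u_k=U$ for $k<-n$ and
$$u_k=U+\zeta_{-k}-L_0v^k\qquad(-n\le k<0).$$
Inductively, $|L_0v^k|\le1/2$ and $|u_k-U|\le2$. The resulting $v^0$ is affine in $\zeta$, and (6) gives $Lv^0=U\mathbf 1+\zeta$. Its entries are at least $U/2-2S\ge3S$. Let $x^\natural=\gamma v^0$, extended by zero off the registers, and let $Y(\zeta)=Ax^\natural+w$.

To any $x$ associate the register part $v$ of
$$(x^\natural-x)/\gamma=A^{-1}(y-Ax-w)/\gamma.$$
The readout is $Lv$. It is an affine function of $y-Ax$ that does not depend on $\zeta$. All these choices are effective for rational data.

**Step 3: One iteration.** Suppose that $x$ vanishes off the registers and $\|v\|_\infty\le(U+2)S$. Direct calculation gives

$$z(x)=\begin{cases}x^\natural-\gamma\rho v+\gamma\Lambda\mathbf 1&\text{on the registers},\\ \Lambda+\ell_j(Lv)-L_0v&\text{on sensor }j,\\ \Lambda\pm2&\text{on the clamps}.\end{cases} \tag{9}$$

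Off the registers, these entries are positive and at most $\Lambda+B<\gamma(\Lambda-2)$. We obtain two facts.

(i) If $|u|\le2$ and $x'=x^\natural-\gamma(\rho v+u\mathbf 1)$ is positive on the registers, then $\Phi_{\gamma(\Lambda+u)}(x)=x'$.

(ii) If in addition $u=G(Lv)-L_0v$, then $\Phi(x)=x'$. Indeed, fewer than $N_-+i_0$ entries of $|z(x)|$ lie strictly below $\Lambda+u$, and at least $N_-+i_0$ are at most $\Lambda+u$. So the median is $\Lambda+u$.

Under (ii), the iteration acts on $v$ as

$$\mathcal E(v)=\Gamma v+G(Lv)\mathbf 1,\qquad \Gamma v=\rho v-(L_0v)\mathbf 1, \tag{10}$$

and (6) gives $L\circ\mathcal E=\hat G\circ L$.

The spectral radius of $\Gamma$ is less than $1$. Otherwise $\Gamma v=\nu v$ with $v\neq0$ and $|\nu|\ge1$, and so $v=-(L_0v)\sum_{j\ge0}\nu^{-j-1}\rho^j\mathbf 1$. Applying $L_0$ gives $1=-\sum_{j\ge1}h_j\nu^{-j}$, which contradicts (4).

Call $x$ *regular* if it vanishes off the registers, $\|v\|_\infty<3S$, and $|L_0v|<1$. For regular $x$ and $|u|\le2$ we have $\|\rho v+u\mathbf 1\|_\infty<3S-1$, so $x'$ is positive on the registers. Thus $\Phi$ acts as $\mathcal E$ at every regular point.

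**Step 4: Proof of (a).** The point $x^0=0$ corresponds to $v^0$. Continue the inputs of Step 2 by $u_k=G(Lv^k)-L_0v^k$ for $k\ge0$. By (7) and induction, $|u_k|\le2$ and $\|v^k\|_\infty\le(U+2)S$. For $k\ge1$, each entry of $v^0-v^k$ in group $a$ is at least
$$U\frac{1-\rho_a^k}{1-\rho_a}-4S\ \ge\ \frac U{2S}-4S>0.$$
So (ii) applies at every step. Hence $\omega^k=\hat G^k(U\mathbf 1+\zeta)$, which proves (a).

**Step 5: Proof of (b).** Take any run, with $z^k=z(x^k)$ and thresholds $\theta_k=\gamma\operatorname{med}|z^k|$.

On the clamps, $z_i^k=(1-\mu)x_i^k+\Lambda\pm2$. The diameter $s_k$ of these values satisfies $s_{k+1}\le\bar\rho s_k+4$, so eventually $s_k\le4S+1$. Since the clamps form a majority, $\theta_k$ is at least their smallest $|z^k_i|$. Therefore $|x_i^{k+1}|\le4S+1$ and $|z_i^{k+1}-\Lambda|\le B$ on all clamps.

Using the majority again, $\theta_{k+1}\ge\gamma(\Lambda-B)>\Lambda+B$, and so $x^{k+2}$ vanishes on the clamps. Consequently, from some time $k_0$ on,
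$$\theta_k=\gamma(\Lambda+u_k),\qquad |u_k|\le2.$$

Define $\tilde v^{k_0}=0$, $\tilde v^{k+1}=\rho\tilde v^k+u_k\mathbf 1$ and $\tilde x^k=x^\natural-\gamma\tilde v^k$. By (7), $\|\tilde v^k\|_\infty\le2S$ and $|L_0\tilde v^k|\le2\eta$. By (i), $\tilde x^{k+1}=\Phi_{\theta_k}(\tilde x^k)$. Each $\Phi_\theta$ is a $\bar\rho$-contraction, so $x^k-\tilde x^k\to0$.

Off the registers, $|z(\tilde x^k)|$ stays below $\theta_k$ by a fixed margin. Hence $x^k$ eventually vanishes there, and it is eventually regular. From then on $\omega^{k+1}=\hat G(\omega^k)$, and $n$ steps later the readout is in $Q$.

By (10), eventually $v^{k+1}=\Gamma v^k+\omega_1^{k+1}\mathbf 1$. Since $\Gamma$ is stable, $x^k$ converges if $\omega^k$ does. The converse is immediate.

Finally, let $\zeta'\in Q$. Repeat the definition of the inputs in Steps 2 and 4, with $0$ in place of the offset $U$ and $\zeta'$ in place of $\zeta$, keeping $G$ and $x^\natural$ unchanged. All inputs now have modulus at most $2$. The points $x^\natural-\gamma v^k$, $k\ge0$, are therefore regular, and they form a run with readout $\hat F^k(\zeta')$. This also shows that $L$ is onto.

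**Step 6: Proof of (c).** A fixed point $x^*$ is a constant run. By Step 5 it is regular, and its readout $\omega^*\in Q$ is fixed by $\hat F$. The readout determines $x^*$, because $v^*=\omega_1^*(I-\Gamma)^{-1}\mathbf 1$. Conversely, a fixed point of $\hat F$ in $Q$ is the readout of a run. That run converges, and its limit is a fixed point with the same readout.

The continuous map $\Phi$ sends a neighborhood of $x^*$ to regular points, and these form an open subset of the register subspace. So $x^*$ is asymptotically stable exactly when $v^*$ is asymptotically stable for $\mathcal E$. Since $L$ is onto, $L\circ\mathcal E=\hat G\circ L$, and $\Gamma$ is stable, this holds exactly when $\omega^*$ is asymptotically stable for $\hat G$. Finally, $\hat G$ is continuous and $\hat G^n(\mathbb R^n)\subset Q$, so the last property is equivalent to asymptotic stability for $\hat F$ in $Q$. ∎

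The matrix in Theorem 1 depends on $\mu$. The following consequence shows that neither a smaller step nor a small perturbation of the data need restore stability.

**Corollary 1.** *For all $\gamma>1$ and $\epsilon>0$ there is a nonempty open set of instances $(A,y)$, with $\|A-I\|<\epsilon$, on which (3) has exactly one fixed point, and this point is unstable for every step size.*

*Proof.* Apply Theorem 1 with $\mu=1$, tolerance $\epsilon/2$, $n=2$ and $F=\min(1,\max(0,\ell))$, where $\ell=1+5\omega_1-6\omega_2$. The only fixed point of $\hat F$ is $(1/2,1/2)$, and its eigenvalues are $2$ and $3$.

The list that Lemma 1 produces for $G$ contains $\ell$ once, and no other entry equals $1/2$ at this point. So at $x^*$ the median is attained at one coordinate, and no $|z_i|$ equals the threshold. Thus $\Phi$ is affine near $x^*$. Its Jacobian $J$ on the support acts as $\Gamma$ on $\ker L$ and has eigenvalues $2,3$ on the quotient. In particular, $1$ is not an eigenvalue.

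For nearby instances the fixed points are uniformly bounded, since $\|I-A^TA\|<1$. They therefore lie near $x^*$, where the perturbed affine map has exactly one. The perturbed $J$ still has an eigenvalue with real part greater than $1$.

Fixed points do not depend on $\mu$ [1, Theorem 1], and at step size $\mu$ the Jacobian on the support is $I+\mu(J-I)$ [1, proof of Proposition 2]. It has an eigenvalue outside the unit disc for every $\mu>0$. ∎

## III. Universality and Undecidability

We call a map *piecewise affine* if its coordinates are built from affine functions by finitely many linear combinations, maxima and minima. On a cube, these are exactly the continuous maps with finitely many affine pieces [18].

### A. A Self-Clocked Recurrence

Let $f:[0,1]^d\to[0,1]^d$ and $\chi:[0,1]^d\to[0,\infty)$ be piecewise affine. The function $\chi$ serves as a halting flag. Call $p$ *immortal* if $\chi(f^t(p))=0$ for all $t\ge0$.

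**Proposition 1.** *There are an integer $P$, a positively homogeneous rank function $H$ of $n=2P$ variables, an affine map $\zeta:[0,1]^d\to Q$, and a linear map $\Pi$ with the following properties.*

*(a) For $\omega\ge0$ we have $0\le H(\omega)\le\max_j\omega_j$. The only fixed point of $\hat H$ in $Q$ is $0$.*

*(b) If $p$ is immortal, then $\Pi\hat H^{tP}(\zeta(p))=f^t(p)$ for all $t\ge0$, and the orbit of $\zeta(p)$ does not converge.*

*(c) If $p$ is not immortal and the first nonzero term of $\chi(f^t(p))$ is at least $1$, then the orbit of $\zeta(p)$ reaches $0$.*

*(d) If no point is immortal, then every orbit in $Q$ tends to $0$.*

*The construction is effective for rational $f$ and $\chi$.*

*Proof.* **Construction.** For $p\in[0,\infty)^d$, put $\bar p_i=\min(p_i,1)$. Using $\max(a,b)=a+(b-a)_+$, we can compute $f(\bar p)$ and $\chi(\bar p)$ by gates
$$g_i=(1-p_i)_+\quad(i\le d),\qquad g_i=\Big(a_{i0}+\sum_{1\le j<i}a_{ij}g_j\Big)_+\quad(d<i\le r).$$
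We arrange that the *outputs* $(g_{r-d},\dots,g_{r-1})$ equal $f(\bar p)$ and that $g_r=\chi(\bar p)$. All gates are bounded by an integer $C_g\ge1$, uniformly in $p\ge0$.

Let $P=2r+2$ and $\delta=1/(nC_g)$. Time $tP+s$, with $0\le s<P$, is *slot* $s$ of *period* $t$. Slots $0$ and $1$ carry a clock pulse, and slot $2i+1$ carries gate $i$. For these slots define
$$\varphi_0=\omega_{P-1},\qquad \varphi_1=\omega_1,\qquad \varphi_{2i+1}=\begin{cases}\delta\omega_{2i+1}-\omega_{2d+4},&i\le d,\\ \delta a_{i0}\omega_{2i+1}+\sum_{1\le j<i}a_{ij}\omega_{2(i-j)},&i>d.\end{cases}$$
These forms use only lags up to $P$.

Let $Z=\{2,4,\dots,P-2\}\cup\{P-1\}$, which includes the slot of the flag. Let $\pi_s(\omega)$ be the sum of the $\omega_j$ over $1\le j\le 2P$ with $s-j\in Z$ modulo $P$. Put $K=\delta^{-1}\max_s\|\varphi_s\|_1$ and $\psi_s=\varphi_s-K\pi_s$, and define

$$H=\max\Big(0,\ \psi_0,\ \psi_1,\ \min\Big(\frac1{2n}\sum_j\omega_j,\ \max_{1\le i\le r}\psi_{2i+1}\Big)\Big). \tag{11}$$

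This is a rank function by Lemma 1. Claim (a) follows from (11) and from $H(c\mathbf 1)\le c/2$ for $c\ge0$.

**One period.** Suppose that the window at time $k$ has entries in $[0,m]$ and contains a pulse $\xi_{t'P}=\xi_{t'P+1}=m>0$. For $s\not\equiv k\pmod P$, one of $s-k$ and $s-k+1$ lies in $Z$ modulo $P$. Hence

$$\pi_s(\omega^k)\ge m\quad\text{and}\quad\psi_s(\omega^k)\le0\qquad(s\not\equiv k). \tag{12}$$

Now suppose that periods $t-2$ and $t-1$ have entries in $[0,m]$ and vanish on $Z$. Suppose also that period $t-1$ begins with $m,m$ and holds $m\delta p$ in its output slots. We claim that period $t$ is

$$m\,\big(1,\ 1,\ 0,\ \delta g_1(p),\ 0,\ \delta g_2(p),\ \dots,\ 0,\ \delta g_r(p)\big). \tag{13}$$

Proceed slot by slot. By (12), only the form belonging to the current slot can be positive, and slots without a form receive $0$. The penalty of the current form vanishes, since all earlier $Z$-entries in the window do. The minimum in (11) does not truncate a gate, because $\frac1{2n}\sum_j\omega_j\ge m/n\ge m\delta g_i(p)$. This proves (13).

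**Proof of (b) and (c).** Let $\zeta(p)$ be the window of two equal periods that begin with $1,1$, hold $\delta p$ in the output slots, and vanish elsewhere. Let $\Pi$ read the most recent output slots and divide by $\delta$. As long as the flags vanish, (13) iterates $f$. If they always vanish, the solution takes both values $0$ and $1$ infinitely often. This proves (b).

Suppose that the first nonzero flag occurs in period $t$ and has $\chi\ge1$. Throughout period $t+1$, the window contains this flag and the pulse of period $t$. The current form has penalty $\pi_s\ge\delta$, so it is nonpositive. The other forms are nonpositive by (12). Hence period $t+1$ vanishes. After it, every $\varphi_s$ is zero, and so the solution stays zero. This proves (c).

**Proof of (d).** By (a), the maximum of the window is nonincreasing along an orbit. Suppose that its limit is $m>0$. Taking a pointwise limit of time shifts gives a two-sided solution in which every window has maximum $m$.

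The last branch of (11) is at most $m/2$. So $\xi_k=m$ forces $\varphi_s(\omega^k)=m$ and $\pi_s(\omega^k)=0$ for some $s\in\{0,1\}$. We then say that $k$ has *type* $s$.

- If $k$ has type $1$, then $\xi_{k-1}=m$ and $\xi_{k-2}=0$. So $k-1$ has type $0$.
- If $k$ has type $0$, then $\xi_{k-P+1}=m$ and $\xi_{k-2P+2}=0$. So $k-P+1$ has type $1$.

After a time shift, all negative periods therefore begin with $m,m$ and vanish on $Z$. Each has the form (13) for some $p_t\ge0$, with $p_{t+1}=f(\bar p_t)$ and $\chi(\bar p_t)=0$. In particular, every $p_t$ lies in the cube.

Thus $f$ has arbitrarily long orbit segments in the compact set $\{\chi=0\}$. The sets of their starting points are nested and compact, so an immortal point exists. ∎

### B. Consequences for Adaptive ISTA

**Theorem 2.** *Let $\gamma>1$, $0<\mu<2$ and $\epsilon>0$, and let $f:[0,1]^d\to[0,1]^d$ be piecewise affine. There are $A$ with $\|A-I\|\le\epsilon$ and $\mu<2/\|A\|^2$, affine maps $Y'$ and $\Omega'$, and an integer $P$ such that, for every $p\in[0,1]^d$, the run of (3) with $y=Y'(p)$ and $x^0=0$ satisfies*
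$$\Omega'\big(y-Ax^{(t+2)P}\big)=f^t(p)\qquad\text{for all }t\ge0.$$

*Proof.* Apply Proposition 1 with $\chi=0$, and then Theorem 1(a) with $F=H$. Take $Y'=Y\circ\zeta$ and $\Omega'=\Pi\circ\Omega$. ∎

**Remark 1.** The tent map gives a chaotic instance. All restricted isometry constants of $A$ are at most $2\epsilon+\epsilon^2$. So no dimension-free bound on these constants, on the coherence, or on the condition number, short of exact orthogonality, guarantees convergence for all $y$.

**Theorem 3.** *Fix rational $\gamma>1$, $0<\mu<2$ and $\epsilon>0$. Consider rational instances of (3) with $\|A-I\|\le\epsilon$, $\mu<2/\|A\|^2$, and exactly one fixed point, which is supplied with the input.*

*(a) There is a single matrix $A$ for which it is undecidable, given $y$, whether the run from $x^0=0$ converges.*

*(b) It is undecidable, given $(A,y)$, whether all runs converge.*

*(c) It is undecidable, given $(A,y)$, whether the fixed point is asymptotically stable.*

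*Proof.* We recall the standard encoding of a Turing machine [9], [10], [12]. Let the states be $1,\dots,n_s$ and the letters be $0,\dots,b-1$, with $b\ge2$ and blank $0$. A configuration consists of a state and two infinite words: the tape to the left of the head, read outward, and the tape from the head rightward.

The maps $\iota_a(t)=(2a+t)/(2b-1)$ send $[0,1]$ to disjoint intervals. Decode $t\in\iota_a[0,1]$ as the letter $a$ followed by the decoding of $\iota_a^{-1}(t)$. Decode a point in a gap as the blank word. Every word has a *canonical* code whose decoding never meets a gap. For an eventually blank word, this code is a computable rational.

A point $(t_1,t_2,s/n_s)$ now decodes to a configuration. Call the box
$$\mathcal B=\iota_a[0,1]\times\iota_{a'}[0,1]\times\{s/n_s\}$$
*live* if the machine has a move in state $s$ reading $a'$. This move removes $a$ and $a'$, prepends two letters in total, and changes the state. It is therefore carried out on all of $\mathcal B$ by a rational affine map $f_{\mathcal B}$ into $[0,1]^3$, which preserves canonical codes.

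With $\mathcal B$ ranging over the live boxes, let $f$ be the coordinatewise truncation to $[0,1]$ of
$$\max_{\mathcal B}\big(f_{\mathcal B}-K'\operatorname{dist}_\infty(\cdot,\mathcal B)\big),\qquad\text{and let}\qquad \chi=K'\min_{\mathcal B}\operatorname{dist}_\infty(\cdot,\mathcal B).$$
For a large computable $K'$, we have $f=f_{\mathcal B}$ on each live box and $\chi\ge1$ on all other boxes. An immortal point decodes to a configuration that never halts. Conversely, the canonical code of such a configuration is immortal.

Apply Proposition 1 and then Theorem 1. The resulting instances have exactly one fixed point. It has $v^*=0$, so it is the rational vector $x^\natural$.

For (a), fix a universal machine. Given a finite input, let $p$ be the canonical code of the initial configuration, and let $y=Y(\zeta(p))$. By Proposition 1(b),(c) and Theorem 1(a),(b), the run from zero converges exactly when the machine halts.

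For (b) and (c), we use Hooper's theorem [11]: it is undecidable whether a given machine has a configuration, with arbitrary infinite tape contents, from which it never halts. Take $y=Y(0)$.

If there is no such configuration, Proposition 1(a),(d) shows that $0$ is asymptotically stable for $\hat H$ and attracts all of $Q$. If there is one, let $p$ be immortal. By homogeneity, the orbit of $m\zeta(p)$ fails to converge for every $0<m\le1$, so both properties fail. Theorem 1(b),(c) transfers this alternative to (3). ∎

**Remark 2.** Part (c) relies on ties at the median. If the median is nonzero and attained at one coordinate, and no $|z_i|$ equals the threshold, then $\Phi$ is locally affine and its eigenvalues decide asymptotic stability.

## IV. Global Convergence Guarantees

By Section III, a global guarantee must either restrict the instance more severely or change the algorithm. We give one result of each kind.

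### A. The Sharp Distance from Orthogonality

**Proposition 2.** *Let $N\ge3$ be odd, and let $\kappa_N=\big(1+\gamma^2(N-1)/2\big)^{-1/2}$. If $\|I-\mu A^TA\|<\kappa_N$, then for every $y$ all runs of (3) converge linearly to a unique fixed point. For every $\mu>0$ there is an instance with $\|I-\mu A^TA\|=\kappa_N$ and a run of period two.*

*Proof.* The map $T$ is continuous and piecewise linear. On an open piece with median index $j$ and sign vector $d=\operatorname{sign}T(z)$, its Jacobian is [1, Definition 3]
$$J=\operatorname{diag}(d)^2-\gamma\operatorname{sign}(z_j)\,de_j^T.$$
Since $d_j=0$, we have $JJ^T=\operatorname{diag}(d)^2+\gamma^2dd^T$. Also $\|d\|^2\le(N-1)/2$, with equality on some pieces. So the Lipschitz constant of $T$ is exactly $1/\kappa_N$, and $\Phi$ is a contraction under the stated condition.

For sharpness, take $z^*$ inside an extremal piece, and unit vectors $a,b$ with $Ja=b/\kappa_N$. Let $W$ be $\kappa_N$ times a symmetric orthogonal matrix that sends $b$ to $-a$. Put $A=((I-W)/\mu)^{1/2}$, and define $y$ by $\mu A^Ty=z^*-WT(z^*)$. In the variable $z$, the iteration is $z\mapsto WT(z)+\mu A^Ty$. It exchanges $z^*+ta$ and $z^*-ta$ for small $t>0$. ∎

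### B. The Running Mean of the MAD

Consider the iteration

$$x^{k+1}=\Phi_{\theta_k}(x^k),\qquad \theta_k=\frac{\gamma}{k+1}\sum_{i=0}^k\operatorname{med}|z(x^i)|. \tag{14}$$

It stores one more scalar than (3) and has no new parameter. Slowing a feedback in this way is the classical idea of two time scales [19]. Here the LASSO solutions may be nonunique, the fixed points may form continua, and the threshold may tend to zero. We treat all these cases together.

For $\theta>0$, let $\mathcal S_\theta$ be the solution set of (1) with $\lambda=\theta/\mu$. It is the fixed point set of the nonexpansive map $\Phi_\theta$. Put $D_\theta(x)=\operatorname{dist}(x,\mathcal S_\theta)$. We use three known facts, each valid for every $A$.

- All $\bar x\in\mathcal S_\theta$ have the same $A\bar x$ and the same $\|\bar x\|_1$ [20].
- There is a continuous selection $\bar x(\theta)\in\mathcal S_\theta$ with finitely many affine pieces [21].
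- The distance to a nonempty polyhedron is at most a constant times the largest constraint violation, and the constant does not depend on the right-hand side [22].

The last fact, Hoffman's bound, was applied to the LASSO in [23]. We need a form that is uniform in $\theta$. Below, $C$ denotes constants that may change from line to line.

**Lemma 3.** *There are $c\in(0,1]$ and $C$, depending only on $A,y,\mu$, such that for all $x$ and all $\theta,\theta'>0$,*

$$|D_\theta(x)-D_{\theta'}(x)|\le C|\theta-\theta'|, \tag{15}$$

$$D_\theta(\Phi_\theta(x))\le D_\theta(x)-c\min(\theta,D_\theta(x)). \tag{16}$$

*Proof.* For $\bar x\in\mathcal S_\theta$ we have $\mathcal S_\theta=\{x:Ax=A\bar x,\ \|x\|_1\le\|\bar x\|_1\}$. Hoffman's bound gives

$$D_\theta(x)\le C\big(\|A(x-\bar x)\|+(\|x\|_1-\|\bar x\|_1)_+\big). \tag{17}$$

For $x\in\mathcal S_{\theta'}$, the right side is at most $C\|\bar x(\theta)-\bar x(\theta')\|$. Since the selection is Lipschitz, (15) follows.

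For (16), let $\bar x\in\mathcal S_\theta$ be nearest to $x$, and assume $D=\|x-\bar x\|>0$. Put
$$x^+=\Phi_\theta(x),\qquad s^+=\frac{z(x)-x^+}{\theta},\qquad \bar s=\frac{z(\bar x)-\bar x}{\theta}.$$
The vectors $s^+$ and $\bar s$ are subgradients of $\|\cdot\|_1$ at $x^+$ and $\bar x$. Hence
$$\langle s^+-\bar s,x^+-\bar x\rangle\ \ge\ \beta:=\|x^+\|_1-\langle\bar s,x^+\rangle\ \ge\ 0.$$
Take squared norms in the identity
$$(I-\mu A^TA)(x-\bar x)=x^+-\bar x+\theta(s^+-\bar s).$$
This gives
$$E:=D^2-\|x^+-\bar x\|^2\ \ge\ \mu(2-\mu\|A\|^2)\|A(x-\bar x)\|^2+\theta^2\|s^+-\bar s\|^2+2\theta\beta.$$
The same identity then yields $\|x^+-x\|+\|A(x^+-\bar x)\|\le C\sqrt E$.

The vector $\bar s$ lies in the range of $A^T$ and has $\|\bar s\|_\infty\le1$. Therefore
$$\|x^+\|_1-\|\bar x\|_1=\beta+\langle\bar s,x^+-\bar x\rangle\le\beta+C\|A(x^+-\bar x)\|.$$
Applying (17) at $x^+$, we get
$$D\le\|x^+-x\|+D_\theta(x^+)\le C\big(\sqrt E+E/\theta\big).$$
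Thus $E\ge2cD\min(\theta,D)$ for a suitable $c\in(0,1]$. Finally, $D_\theta(x^+)\le\sqrt{D^2-E}\le D-E/(2D)$. ∎

**Theorem 4.** *For every $A$, $y$ and $x^0$, every $\gamma>1$, and every $0<\mu<2/\|A\|^2$, the iterates of (14) converge to a fixed point of (3).*

*Proof.* It suffices to show that $x^k$ has a limit $x^*$. The running means $\theta_k$ then tend to $\gamma\operatorname{med}|z(x^*)|$, and passing to the limit in (14) gives $x^*=\Phi(x^*)$.

If all $\theta_k$ vanish, then (14) is gradient descent for least squares, which converges. Otherwise, since $t_k=(k+1)\theta_k$ is nondecreasing, we have $\theta_k\ge c'/k$ for some $c'>0$ and all large $k$. We consider only such $k$.

**Step 1: Boundedness.** We follow an argument from hierarchical minimization [24]. Let $x^\dagger$ be a least-squares solution. The proximal inequality and $\|I-\mu A^TA\|\le1$ give
$$\|x^{k+1}-x^\dagger\|^2\le\|x^k-x^\dagger\|^2+2\theta_k\big(\|x^\dagger\|_1-\|x^{k+1}\|_1\big).$$
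So at each step either $\|x^{k+1}\|_1\le\|x^\dagger\|_1$, or the distance to $x^\dagger$ does not increase. Hence $x^k$ and $\theta_k$ are bounded, and

$$\Delta_k:=\theta_k-\theta_{k-1}=\frac{\gamma\operatorname{med}|z(x^k)|-\theta_k}{k}=O(1/k). \tag{18}$$

With $D_k=D_{\theta_k}(x^k)$, Lemma 3 gives

$$D_{k+1}\le D_k-c\min(\theta_k,D_k)+C|\Delta_{k+1}|. \tag{19}$$

**Step 2: The thresholds have finite variation.** If $t_k$ is bounded, then $|\Delta_k|\le t_k-t_{k-1}+\theta_k/k$ is summable. So assume that $t_k\to\infty$.

We first show that $D_k=O(1/k)$. Choose $C_1>0$ with $C|\Delta_{k+1}|\le C_1/k$, and put $C_2=2C_1/c$. For large $k$ we have $\theta_k\ge C_2/k$. While $D_k>C_2/k$, inequality (19) gives $D_{k+1}\le D_k-C_1/k$, and this cannot continue forever. Once $D_k\le C_2/k$ for a large $k$, it gives
$$D_{k+1}\le (C_2-C_1)/k\le C_2/(k+1).$$
This proves the bound. Let $\bar x_k\in\mathcal S_{\theta_k}$ be nearest to $x^k$. Since the median is Lipschitz, (18) becomes

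$$\Delta_k=\frac{\gamma\operatorname{med}|z(\bar x_k)|-\theta_k}{k}+O(k^{-2}). \tag{20}$$

Define
$$m(\theta)=\operatorname{med}|\mu A^T(y-A\bar x(\theta))|,\qquad g(\theta)=\gamma m(\theta)-\theta.$$
Both functions are continuous, with finitely many affine pieces. For every $\bar x\in\mathcal S_\theta$, the vector $\mu A^T(y-A\bar x)=z(\bar x)-\bar x$ is $z(\bar x)$ truncated to $[-\theta,\theta]$. Hence
$$\min\big(\operatorname{med}|z(\bar x)|,\ \theta\big)=m(\theta).$$
If $m(\theta_k)<\theta_k$, the numerator in (20) therefore equals $g(\theta_k)$. If $m(\theta_k)=\theta_k$, both are positive, since $\gamma>1$. In either case they have the same sign.

Put $V(\theta)=\int_0^\theta\operatorname{sign}g$. The function $\operatorname{sign}g$ has finitely many discontinuities in $(0,\infty)$, and each is a zero of $g$. If none lies in the closed interval between $\theta_{k-1}$ and $\theta_k$, then (20) gives

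$$V(\theta_k)-V(\theta_{k-1})=|\Delta_k|+O(k^{-2}). \tag{21}$$

Otherwise $\theta_k$ is within $O(1/k)$ of one of these zeros. For large $k$ we then have $m(\theta_k)<\theta_k$ and $g(\theta_k)=O(1/k)$. So $\Delta_k=O(k^{-2})$, and (21) holds again. Since $V(\theta_k)$ is bounded, summing (21) gives $\sum_k|\Delta_k|<\infty$.

**Step 3: Convergence of the iterates.** By (19), $D_k$ converges and $\sum_k\min(\theta_k,D_k)<\infty$. Since $\theta_k\ge c'/k$, the limit of $D_k$ is zero.

Fix $k$, and let $p_k\in\mathcal S_{\theta_k}$ be nearest to $x^k$. By (15), we can choose $p_l\in\mathcal S_{\theta_l}$ for $l>k$ with $\|p_l-p_{l-1}\|\le C|\Delta_l|$. The map $\Phi_{\theta_l}$ is nonexpansive and fixes $p_l$, so
$$\|x^l-p_l\|\le D_k+C\sum_{i>k}|\Delta_i|\qquad(l\ge k).$$
Therefore $\|x^l-x^k\|\le2D_k+2C\sum_{i>k}|\Delta_i|$ for all $l\ge k$. The right side tends to zero, so the iterates form a Cauchy sequence. ∎

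**Remark 3.** Theorem 4 shows that (3) always has a fixed point, which is assumed in the proof of [1, Theorem 1]. On the instances of Corollary 1 and Theorem 3, iteration (14) reaches the unique fixed point from every start. If the thresholds tend to zero without all vanishing, Step 3 shows that $x^*$ is a limit of LASSO solutions as $\lambda\to0$. It is then a least-squares solution of minimal $\ell_1$ norm.

## V. Conclusion & Future Work

The median feedback in adaptive ISTA can produce arbitrary piecewise affine dynamics, even when the design is almost the identity. Consequently, no computable condition characterizes stability or global convergence over all deterministic instances. Averaging the threshold removes the obstruction: the modified iteration always converges, and its limit satisfies the original fixed point condition.

Our counterexamples use designed noise and large dimensions, so they do not conflict with the good behavior observed in [1]. Three questions remain.

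1. Under Gaussian noise, does a dimension-free bound on $\|A-I\|$ make (3) globally convergent with probability close to one?
2. What is the smallest dimension in which convergence from zero is undecidable?
3. Theorem 4 gives no rate. Can an adaptive averaging weight keep its generality and achieve linear convergence?
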